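# Inconsistent Aggregation of Diverse Time Preferences: A Proof Without Representation Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that serves several objectives must combine them, even when they discount the future differently. Pitis (2023) showed that no Markovian way of doing so is at once rational under risk, dynamically consistent, Pareto indifferent and sensitive to every objective. His proof rests on three representation theorems. This paper gives a short proof that needs none of them. The changes in value that the aggregate strictly prefers form a convex cone, which is preserved by delay and excludes zero. Unequal discount factors then produce three vectors in the cone that sum to zero. The argument covers any number of objectives and uses only ordinary discounted rewards. Sensitivity is taken in the sense used in the original proof, and an example shows that its literal wording would not suffice.

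## 1 Introduction

Reinforcement learning (RL) usually describes an objective by a Markovian reward and a discount factor. It is natural to hope that several such objectives can be merged into one of the same kind. For streams of consumption, economists have found that differences in patience defeat this hope [5, 14]. Pitis [11, Theorem 4] established the corresponding impossibility for Markov decision processes (MDPs), starting from axioms on preferences.

His proof first converts the aggregate preference into numbers. The von Neumann–Morgenstern (VNM) theorem [12] gives it a utility function, a generalized Bellman theorem [10] gives it a discount function, and Harsanyi's theorem [4] writes its utility as a weighted sum. Comparing these representations forces the individual discounts to agree.

We show that the conversion can be skipped. Our proof constructs no aggregate utility, discount or weights. It applies the axioms directly to a few strict preferences, and concludes that the aggregate strictly prefers a change that matters to nobody. The only fact it needs from analysis is that the powers of a number in $(0,1)$ tend to zero.

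Section 2 illustrates the idea with numbers. Section 3 states the axioms and gives the complete proof. Section 4 shows why the sensitivity axiom must be read as it is in the original proof. Section 5 compares proofs and credits earlier ideas, and Section 6 concludes.

## 2 Motivation: The Postponed Bargain

An agent acts for two principals, with discount factors $\gamma_1=1/4$ and $\gamma_2=1/2$. Describe a bargain by the change it makes to their two values, in some small unit. Suppose the agent favors both $A=(2,-1)$ and $B=(-1,2)$, as it would if it added the values.

A dynamically consistent agent still favors a bargain that is postponed. An agent that is rational under risk still favors a bargain that goes through only with some probability. So the agent favors each of the following.

| Bargain | Principal 1 | Principal 2 |
|---|---|---|
| $A$ | $2$ | $-1$ |
| $A$, one step later | $1/2$ | $-1/2$ |
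| $A$, two steps later | $1/8$ | $-1/4$ |
| $B$, with probability $1/8$ | $-1/8$ | $1/4$ |

It must then favor a fair coin toss between the last two rows, although the toss leaves both expected values unchanged. The proof below shows that the axioms always supply two bargains that can be played against each other in this way.

## 3 Impossibility Directly from the Axioms

**Notation** We use the model of [11]. An MDP has finite nonempty sets $\mathcal S$ of states and $\mathcal A$ of actions, and $T(s,a)$ is the distribution of the next state. Policies $\Pi,\Omega$ may be randomized and history dependent. The policy $a\Pi$ takes action $a$ and then starts $\Pi$ from the next state. A *prospect* $(\tilde s,\Pi)$ is the stochastic process obtained by running $\Pi$ from the state distribution $\tilde s$. The set $\mathcal L(\mathcal P)$ of these processes is closed under mixtures, and we write its elements as $p,q,r$. There are $n\ge2$ individuals.

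### 3.1 Rational preferences

Let $\succ$ be a strict preference relation on $\mathcal L(\mathcal P)$. Write $p\approx q$ if neither $p\succ q$ nor $q\succ p$.

**Axiom 1 (VNM).** The relation $\succ$ is asymmetric and negatively transitive, and it satisfies:

- *Independence.* If $p\succ q$ and $0<\alpha\le1$, then $\alpha p+(1-\alpha)r\succ\alpha q+(1-\alpha)r$ for every $r$.
- *Continuity.* If $p\succ q\succ r$, then $\alpha p+(1-\alpha)r\succ q\succ\beta p+(1-\beta)r$ for some $\alpha,\beta\in(0,1)$.

The first two conditions say that the weak preference "not $q\succ p$" is complete and transitive. Hence $\succ$ is transitive, and either side of a strict preference may be replaced by a prospect indifferent to it.

**Axiom 2 (Dynamic consistency).** For all $s,a,\Pi,\Omega$,
$$(s,a\Pi)\succ(s,a\Omega)\iff(T(s,a),\Pi)\succ(T(s,a),\Omega).$$

A relation is *valid* if it satisfies Axioms 1 and 2.

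### 3.2 Rational aggregation

A *profile* is a list $(\succ_1,\dots,\succ_n)$ of valid relations. An *aggregation rule* assigns a relation $\succ_\Sigma$ on $\mathcal L(\mathcal P)$ to each profile in its domain. A rule satisfies Axioms 1–3 if every relation it assigns does.

**Axiom 3 (Pareto indifference).** Whenever $p\approx_i q$ for every $i$, also $p\approx_\Sigma q$.

Call two prospects an *$i$-pair* if $i$ is the only individual who is not indifferent between them. Say that $\succ_\Sigma$ *responds to $i$* if it strictly ranks at least one $i$-pair, in either direction.

**Axiom 4 (Technical conditions).**

- *Unrestricted Domain.* The rule is defined at every profile.
- *Sensitivity.* At each profile, $\succ_\Sigma$ responds to every $i$ for which an $i$-pair exists.

**Remark 3.2.1** Pitis words Sensitivity as the ability of each individual to change the aggregate by changing their own relation. He takes this to imply that the weights are nonzero in Harsanyi's representation $V_\Sigma=c+\sum_iw_iV_i$, and that is the only use his proof makes of it. Our condition assumes no more than this: if $w_i\ne0$, then $V_\Sigma$ separates *every* $i$-pair. The wording alone, taken literally, does not force nonzero weights and would make the theorem false (Section 4).

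### 3.3 Impossibility result

**Theorem 1 (Impossibility; Theorem 4 of [11]).** *Suppose there are three distinct policies, no one of them a mixture of the other two. Then no aggregation rule satisfies Axioms 1–4.*

*Proof.* Since there is more than one policy, there are two actions $a\ne b$. Fix a state $s$ and numbers $0<\gamma_1<\dots<\gamma_n<1$. Let $x_t(p)$ be the probability that prospect $p$ takes action $b$ at time $t$, and let individual $i$ rank prospects by
$$V_i(p)=\sum_{t\ge0}\gamma_i^t\,x_t(p).$$
Put $V=(V_1,\dots,V_n)$ and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$. These relations are valid, because $V_i$ is affine in $p$ and, for all $s',a',\Pi$,
$$V_i(s',a'\Pi)=\mathbf 1[a'=b]+\gamma_iV_i(T(s',a'),\Pi).\tag{1}$$
Any sequence $(x_t)$ in $[0,1]$ is *realized*, from every initial distribution, by the policy that at time $t$ takes $b$ with probability $x_t$ and $a$ otherwise.

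Suppose a rule satisfies Axioms 1–4, and let $\succ$ be its aggregate at this profile. Define
$$C=\{\lambda\,(V(p)-V(q)) : p\succ q,\ \lambda>0\}\subseteq\mathbb R^n .$$

**Step 1: $0\notin C$ and $\Gamma C\subseteq C$.** By Axiom 3, prospects with equal $V$ are indifferent, so $0\notin C$. Given $p\succ q$, let $\Pi$ and $\Omega$ realize $(x_t(p))$ and $(x_t(q))$. Then
$$(T(s,a),\Pi)\approx p\succ q\approx(T(s,a),\Omega).$$
Axiom 2 gives $(s,a\Pi)\succ(s,a\Omega)$. By (1), these two prospects have values $\Gamma V(p)$ and $\Gamma V(q)$.

**Step 2: if $u,v\in C$, then $u+v\in C$, and $mu-v\in C$ for some $m>0$.** Write $u=\lambda(V(p)-V(q))$ and $v=\mu(V(p')-V(q'))$, with $p\succ q$ and $p'\succ q'$. Scaling $u$ and $v$ by a common factor, we may assume $\lambda+\mu=1$. Independence gives
$$\lambda p+\mu p'\ \succ\ \lambda q+\mu p'\ \succ\ \lambda q+\mu q'.$$
The successive differences in $V$ are $u$ and $v$, so transitivity gives $u+v\in C$. By Continuity, a proper mixture of the two outer prospects is preferred to the middle one. Thus $\alpha u-(1-\alpha)v\in C$ for some $\alpha\in(0,1)$, and we take $m=\alpha/(1-\alpha)$.

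**Step 3: $C$ contains vectors $e,f$ with $\Gamma e=\gamma_1e$ and $\Gamma f=\gamma_2f$.** Fix $i$, and let $\sum_tc_tz^t$ be a nonzero scalar multiple of $\prod_{j\ne i}(z-\gamma_j)$ with all $|c_t|\le1$. Prospects realizing the positive and negative parts of $(c_t)$ differ in $V_j$ by $\sum_tc_t\gamma_j^t$, so they form an $i$-pair. By Sensitivity, $C$ contains a vector on the $i$th coordinate axis. Take $i=1$ and $i=2$.

**Step 4: the contradiction.** Apply Step 2 to $(e,f)$ and to $(f,e)$. After rescaling, it gives $m,\varepsilon>0$ such that
$$me-f\in C\qquad\text{and}\qquad f-\varepsilon e\in C.$$
Choose $k$ so large that $\delta:=m(\gamma_1/\gamma_2)^k<\varepsilon$. By Step 1, $C$ contains $\gamma_2^{-k}\Gamma^k(me-f)=\delta e-f$. Since $C$ is closed under sums,
$$0=(\delta e-f)+(f-\varepsilon e)+(\varepsilon-\delta)e\in C,$$
contrary to Step 1. $\square$

**Intuition of Proof.** The aggregate welcomes some change $e$ that affects only individual 1, and some change $f$ that affects only individual 2. By Continuity, enough of $e$ outweighs $f$, and little enough of $e$ is outweighed by $f$. Delay preserves the first comparison while shrinking $e$ faster than $f$. Eventually "enough" becomes "little enough".

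The closest results outside RL are those of Zuber [14] and of Jackson and Yariv [5]. The latter authors also consider individuals who share an instantaneous utility and differ only in patience.

**Remark 3.3.1** The profile belongs to standard RL, with one common reward and any distinct constant discounts. Steps 1, 2 and 4 do not use Sensitivity. They show that at this profile an aggregate satisfying Axioms 1–3 *responds to at most one individual*.

**Remark 3.3.2** Negative transitivity served only to make $\succ$ transitive and to let us exchange prospects with equal $V$. The proof therefore also applies to a strict partial order that depends only on $V$ and satisfies the other axioms. Such an aggregate is not assumed to have any expected utility representation.

The original proof passes through a statement about a single profile with general rewards and state-action dependent discounts. The same argument gives that statement too.

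**Corollary 1 (General profiles).** *Let affine functions $V_1,\dots,V_n$ represent a profile. Suppose that, for some $s,a$ and constants $R_i\in\mathbb R$ and $\gamma_i>0$,*
$$V_i(s,a\Pi)=R_i+\gamma_iV_i(T(s,a),\Pi)\quad\text{for all }i,\Pi,$$
*and that $U=\{V(T(s,a),\Pi):\Pi\text{ a policy}\}$ has an interior point in $\mathbb R^n$. If an aggregate satisfies Axioms 1–3 and responds to both $i$ and $j$, then $\gamma_i=\gamma_j$.*

*Sketch of Proof.* Only Step 1 needs a change: we first use Independence to move the two value vectors into $U$. Appendix A gives the details. $\square$

The profiles used in [11, Appendix B] meet these hypotheses. There $n=2$, and the convex set $U$ contains the origin and a nonzero point of each axis.

## 4 Escaping Impossibility with a Weaker Sensitivity Axiom

We now justify the last sentence of Remark 3.2.1. Call a rule *nominally sensitive* if, for each $i$ and each choice of the other individuals' relations, two choices of $\succ_i$ give different aggregates. This is the literal wording of the condition in [11].

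**Theorem 2 (Possibility).** *If $|\mathcal A|\ge2$, then some nominally sensitive rule satisfies Axioms 1–3 and Unrestricted Domain.*

*Sketch of Proof.* Count the individuals who have at least one strict preference. Follow the first of them if the count is odd, and reverse that individual's ranking if it is even. Everyone can then alter the aggregate, yet at each profile it reflects at most one objective. Appendix A checks the axioms. $\square$

An impossibility theorem therefore needs more than nominal sensitivity. Both the nonzero weights of [11] and our Axiom 4 require individuals to count *within* a profile.

**Remark 4.1** Continuity is also needed. At the profile of Theorem 1, the lexicographic order on $V$ responds to every individual and satisfies all the other parts of Axioms 1–3.

## 5 Discussion and Related Work

### 5.1 Comparison with the Earlier Proof

Once its three representation theorems are granted, the proof in [11] is a short calculation. Most of its work lies in those theorems, and that is the work removed here.

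| Role | Proof in [11] | Present proof |
|---|---|---|
| Risk | VNM theorem, existence and uniqueness | One chain of three mixtures |
| Time | Generalized Bellman representation | Axiom 2 applied to a pair of prospects |
| Aggregation | Harsanyi's theorem | Equal values give indifference |
| Profile | Posited by Unrestricted Domain | Written down and checked |
| Individuals | Two, without loss of generality | Any $n\ge2$ |

The representation theorems are not reproved along the way. We take no supremum, find no separating hyperplane, and never solve for a mixture that makes the aggregate indifferent. By Remark 3.3.2, the argument runs under hypotheses too weak for the VNM theorem.

Mu et al. [9] note another quick route, in a model of random delays: a nondegenerate mixture of exponential discount functions is not stationary. That route also starts from an expected utility aggregate and Harsanyi's theorem. We know of no earlier proof of Theorem 1 that avoids these.

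### 5.2 Related Work

**Preference Cones** Encoding a preference that satisfies Independence by a convex cone of differences is a classical device; see Aumann [1]. McCarthy, Mikkola and Thomas [7] use ordered vector spaces to extend Harsanyi's theorem to incomplete and discontinuous preferences. Dong-Xuan and Bich [3] take the invariance of improvements under delay as an axiom, and derive representations from it through eigenvectors and a fixed point theorem.

**Patience** Weitzman [13] observed that the lowest discount rate governs the distant future. Bahmani et al. [2] exploit this effect to compute welfare-optimal strategies in MDPs with several discount factors. Step 4 uses it as well. That step adapts the standard comparison argument of Perron–Frobenius theory, by which two eigenvectors interior to an invariant cone have the same eigenvalue (see [6]). Our contribution is to notice that the axioms supply what this comparison needs, with no representation in between.

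**History Dependence** Pitis [11] escapes the impossibility by letting the aggregation weights depend on the past. Millner and Heal [8] similarly separate time consistency from time invariance. In our terms, each history then has its own cone. Delay carries tomorrow's cone into today's, which may be different, so Step 1 no longer holds.

## 6 Conclusion and Future Work

The impossibility of Markovian aggregation under diverse time preferences follows from a few closure properties of one cone, each read directly from the axioms. The proof also identifies the sensitivity that is needed: one strict response to each of two individuals with different discounts. Independence enters the proof of Theorem 1 only through the chain in Step 2, and it would be interesting to know how far it can be weakened while keeping the argument this short.

## A Proofs of the Supplementary Results

The proof of Theorem 1 uses neither of these results.

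*Proof of Corollary 1.* Let $\succ$ be the aggregate, and define $C$ and $\Gamma$ as before. Axiom 3 gives $0\notin C$.

To see that $\Gamma C\subseteq C$, let $p\succ q$, and choose a prospect $r$ with $V(r)$ in the interior of $U$. For small $\eta>0$, both sides of
$$\eta p+(1-\eta)r\succ\eta q+(1-\eta)r$$
have values in $U$, say $V(T(s,a),\Pi)$ and $V(T(s,a),\Omega)$. Axioms 3 and 2 then give $(s,a\Pi)\succ(s,a\Omega)$. The values of these two prospects differ by $\eta\,\Gamma(V(p)-V(q))$, as required.

Step 2 uses only Axiom 1 and the affinity of $V$, so it still holds. Because $\succ$ responds to $i$ and $j$, the cone $C$ contains a vector $e$ on axis $i$ and a vector $f$ on axis $j$. If $\gamma_i<\gamma_j$, Step 4 yields $0\in C$, a contradiction. The case $\gamma_j<\gamma_i$ is symmetric. $\square$

*Proof of Theorem 2.* The empty relation, which is indifferent between all prospects, is valid. The proof of Theorem 1 exhibits a nonempty valid relation. The reverse of a valid relation is valid, since every condition in Axioms 1–2 is preserved by reversal. (For Continuity, replace $(\alpha,\beta)$ by $(1-\beta,1-\alpha)$.) By asymmetry, a nonempty valid relation differs from its reverse.

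Given a profile, let $N$ be the number of nonempty relations in it. If $N=0$, let $\succ_\Sigma$ be empty. Otherwise, let $d$ be the least index with $\succ_d$ nonempty. Let $\succ_\Sigma$ be $\succ_d$ if $N$ is odd, and the reverse of $\succ_d$ if $N$ is even.

This rule is defined at every profile, and its output is valid. It satisfies Axiom 3, because $\approx_\Sigma$ either holds for all pairs or coincides with $\approx_d$.

For nominal sensitivity, fix $i$ and the other individuals' relations.

- If $\succ_j$ is nonempty for some $j<i$, switch $\succ_i$ between the empty relation and a nonempty valid one. This keeps $d$ and $\succ_d$ fixed and changes the parity of $N$.
- Otherwise, switch $\succ_i$ between a nonempty valid relation and its reverse. This keeps $N$ fixed, and $d=i$ in both profiles.

In each case a nonempty aggregate is replaced by its reverse, so the aggregate changes. $\square$
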